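\documentclass[fleqn,12pt]{article}
\usepackage{natbib}
\usepackage{amsthm,amsfonts,amsmath,amssymb,bm}
\usepackage[nohead]{geometry}
\usepackage[onehalfspacing]{setspace}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\newcommand{\bQ}{\mathbf{Q}}
\newcommand{\bA}{\mathbf{A}}
\newcommand{\bB}{\mathbf{B}}
\newcommand{\bC}{\mathbf{C}}
\newcommand{\bL}{\mathbf{L}}
\newcommand{\bU}{\mathbf{U}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bq}{\mathbf{q}}
\newcommand{\be}{\mathbf{e}}

\begin{document}

\title{Naivete Can Make the Identified Set of Present-Biased Discount Functions Exponentially Large}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Abbring, Daljord, and Iskhakov showed that two exclusion restrictions leave fewer than $T^2$ sophisticated quasi-hyperbolic discount functions in a $T$-period dynamic logit model, unless the moment conditions have a common factor. We show that no polynomial bound survives any positive degree of naivete. Fix that degree. With two choices, 15 states, and $T\geq 8$, there is an open set of data on which two exclusion restrictions point identify the sophisticated model, but leave a finite set of at least $4^{T-4}$ discount functions in the naive one. Exponential lower bounds also hold for unknown naivete under three restrictions and, in the number of states, for stationary models. For sophisticated agents with a finite horizon and no common factor, we find the exact worst-case size of the identified set and, under point identification and positive transition probabilities, the exact worst-case rate at which confidence sets shrink.
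\end{abstract}

\thispagestyle{empty}
\clearpage

\section{Introduction}

Empirical studies of dynamic discrete choice often learn about time preferences by comparing states that offer the same current utility but different futures. \citet{ad20a} showed that such exclusion restrictions set identify a geometric discount factor, and that the identified set need not be a singleton. In stationary models with $J$ states and a nontrivial moment condition, it has at most $J-1$ elements \citep{hks26}. \citet*[henceforth ADI]{adi20} treated sophisticated agents with present-bias factor $\beta$ and standard discount factor $\delta$. With horizon $T$, restrictions in periods $t_a$ and $t_b\leq t_a$ give two polynomial equations. If these have no common factor, at most $(T-t_a)(T-t_b)$ pairs $(\beta,\delta)$ rationalize the data, however many states there are. ADI's corresponding bound for stationary models is $J^2$. They noted that their argument depends on sophistication, and \citet{ad20b} described identification for the partially naive agents of \citet{fw15} as an open question.

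We ask how far these bounds can be sharpened and extended. Our main finding is that they fail exponentially as soon as the agent underestimates her future present bias by any amount. We work with ADI's logit model with nonparametric utility, take $\delta\leq 1$, and impose as many exclusion restrictions as there are unknown discount parameters. Fix a positive degree of naivete. With two choices, 15 states, and $T\geq 8$, we construct an open set of data on which the identified set is finite and has at least $4^{T-4}$ elements (Theorem \ref{th:main}). Each element satisfies the rank condition for local identification, and together they come within $O(2^{-T})$ of every interior parameter value. Yet the same data point identify $(\beta,\delta)$ if the agent is taken to be sophisticated. If the degree of naivete is a third unknown, 19 states give at least $8^{T-8}$ elements. Stationary versions of these examples have identified sets that are exponentially large in $J$ (Theorem \ref{th:stat}). A short horizon is no remedy: With three periods, known positive naivete, and enough states, any finite set of interior pairs with distinct values of $(1-\beta)\delta$ is an identified set (Theorem \ref{th:three}).

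For sophisticated agents with a finite horizon, we determine the worst case exactly. Under ADI's condition on common factors, the largest possible size of the identified set is $M=(T-t_a)(T-t_b-1)$ (Theorem \ref{th:soph}). With twenty periods, sophistication thus leaves at most 342 discount functions, whereas naivete can leave more than four billion. The number $M$ also governs inference, which ADI found to be imprecise in simulations. If, in addition, the discount factors are point identified and transition probabilities are positive, confidence sets based on $N$ agents can be made to shrink at the rate $N^{-1/(2M)}$, and for some data no faster. With known positive naivete, there are point identified models in which they cannot shrink faster than $N^{-1/2^{T-2}}$ (Theorem \ref{th:rate}).

Other work on the identification of present bias relies on different assumptions. \citet{mmt20} obtained point identification for partially naive agents in a three-period model with particular exclusion restrictions, and \citet{tsubota26} for sophisticated agents with time-invariant utility under rank conditions. \citet{hs21} showed that task completion times do not identify time preferences if the payoff distribution is unknown. In our examples, the distribution of the shocks is known and only global identification fails.

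The source of the failure is simple. A sophisticated agent's forecast of her own behavior coincides with the observed choice probabilities, so the data make her value recursion linear. A naive agent instead expects to lean toward whichever action is better in the long run. This adds an imagined option value, which is even in the contrast between continuation values and can fold the parameter space once in each period. The mathematical devices that we use to exploit this come from the theory of neural networks.\footnote{\citet{mpcb14} and \citet{telgarsky16} obtained exponentially many oscillations from repeated folding, and \citet{bs14} gave exponential lower and Pfaffian upper bounds for networks with smooth activation functions. \citet{ks97} simulated polynomial operations with local expansions of an activation function, and \citet{pinkus99} reviewed the recovery of monomials from its dilates.} Our contribution is to realize them in the moment conditions of a binary choice model with stationary transitions.

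\section{Model}
\label{sec:model}

We use ADI's finite horizon model, extended with partial naivete as in \citet{or01} and \citet{fw15}. Section \ref{sec:stat} covers the stationary case.

\subsection{Primitives}

In each period $t=1,\ldots,T$, the agent observes a state $x$ in a set $\mathcal{X}$ with $J$ elements and picks $k\in\{1,\ldots,K\}$. She receives $u_{k,t}(x)+\epsilon_{k,t}$, where $u_{K,t}=0$ and the shocks $\epsilon_{k,t}$, which she sees before choosing, are independent type 1 extreme value variables with mean zero. The row vector $\bQ_k(x)$ gives the distribution of the next state.

She discounts utility $j\geq 1$ periods ahead by $\beta\delta^j$, with $\beta\in(0,1]$ and $\delta\in[0,1]$.\footnote{ADI also allow $\delta>1$ if the horizon is finite. The upper bound in Theorem \ref{th:soph} covers this, and enlarging the domain cannot invalidate our lower bounds on the number of solutions.} She believes that her future selves have present-bias factor $\tilde\beta=\beta+\lambda(1-\beta)$. We call $\lambda\in[0,1]$ her \emph{degree of naivete}. She is sophisticated if $\lambda=0$ and fully naive if $\lambda=1$. We write
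\[
\gamma=\beta\delta\quad\text{and}\quad\eta=(1-\beta)\delta,
\]
so that $\delta=\gamma+\eta$ and $\tilde\beta\delta=\gamma+\lambda\eta$. Where $\delta\neq 0$, the map $(\beta,\delta)\mapsto(\gamma,\eta)$ is injective and has a nonsingular Jacobian.

\subsection{Choices}

Let $\bv_t$ stack the perceived long run values $v_t(x)$, with $\bv_{T+1}=\mathbf{0}$. Earlier selves believe that self $t$ maximizes $\tilde w_{k,t}(x)+\epsilon_{k,t}$ and so chooses with probabilities $\tilde s_{k,t}(x)$, where
\begin{equation}
\label{eq:perceived}
\tilde w_{k,t}(x)=u_{k,t}(x)+\tilde\beta\delta\,\bQ_k(x)\bv_{t+1},\qquad
\tilde s_{k,t}(x)=\frac{\exp\tilde w_{k,t}(x)}{\sum_l\exp\tilde w_{l,t}(x)}.
\end{equation}
They evaluate this behavior with the standard discount factor, which gives
\begin{equation}
\label{eq:value}
v_t(x)=\ln\sum_k\exp\tilde w_{k,t}(x)+(1-\tilde\beta)\delta\sum_k\tilde s_{k,t}(x)\bQ_k(x)\bv_{t+1}.
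\end{equation}
Self $t$ in fact applies $\beta$. Her actual choice probabilities $s_{k,t}(x)$ therefore satisfy
\begin{equation}
\label{eq:ccp}
\ln\frac{s_{k,t}(x)}{s_{K,t}(x)}=u_{k,t}(x)+\gamma\left[\bQ_k(x)-\bQ_K(x)\right]\bv_{t+1}.
\end{equation}

\section{Identification}
\label{sec:ident}

The \emph{data} consist of the transition probabilities $\bQ_k(x)$ and the positive choice probabilities $s_{k,t}(x)$. They lie in a product of simplices, and open sets of data are relative to this product. The unknown discount parameters are $\theta=(\beta,\delta)$ if $\lambda$ is known and $\theta=(\beta,\delta,\lambda)$ if it is not. We denote their number by $R\in\{2,3\}$.

\subsection{Moment conditions for the discount parameters}

With a finite horizon, utility can be concentrated out for any degree of naivete. The argument combines the inversion of \citet{hm93} with backward induction, as in \citet{mt02} and ADI's Theorem 1. For a probability vector $s$ and $z\in\mathbb{R}^K$, let
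\[
H(s,z)=\ln\sum_k s_ke^{\lambda z_k}+(1-\lambda)\frac{\sum_k s_kz_ke^{\lambda z_k}}{\sum_k s_ke^{\lambda z_k}}.
\]

\begin{lemma}[{\bf Concentration}]
\label{lem:conc}
For given data and $(\beta,\delta,\lambda)$, exactly one set of utilities satisfies \eqref{eq:perceived}--\eqref{eq:ccp}. It follows from \eqref{eq:ccp} and
\begin{equation}
\label{eq:rec}
v_t(x)=-\ln s_{K,t}(x)+\delta\,\bQ_K(x)\bv_{t+1}+H\big(s_t(x),z_t(x)\big),
\end{equation}
where $z_{k,t}(x)=\eta[\bQ_k(x)-\bQ_K(x)]\bv_{t+1}$.
\end{lemma}
\begin{proof}
Given $\bv_{t+1}$, \eqref{eq:ccp} determines $u_{k,t}$. Substitution in \eqref{eq:perceived} gives
\[
\tilde w_{k,t}(x)=\ln s_{k,t}(x)+\lambda z_{k,t}(x)-\ln s_{K,t}(x)+\tilde\beta\delta\,\bQ_K(x)\bv_{t+1}.
\]
So $\tilde s_{k,t}(x)$ is proportional to $s_{k,t}(x)e^{\lambda z_{k,t}(x)}$. Because $(1-\tilde\beta)\delta=(1-\lambda)\eta$, \eqref{eq:value} becomes \eqref{eq:rec}. Now proceed backward from $\bv_{T+1}=\mathbf{0}$.
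\end{proof}

We impose $R$ exclusion restrictions. Restriction $r$ requires $u_{k,t_r}(x_{r,1})=u_{k,t_r}(x_{r,2})$ for a choice $k\neq K$, a period $t_r<T$, and two distinct states. By \eqref{eq:ccp}, it is equivalent to
\begin{equation}
\label{eq:moment}
f_r(\theta)\equiv\gamma\,\Delta^2_r\bQ\,\bv_{t_r+1}(\theta)-c_r=0.
\end{equation}
Here, $\Delta^2_r\bQ$ and the \emph{choice response} $c_r$ are the differences between $x_{r,1}$ and $x_{r,2}$ in $\bQ_k-\bQ_K$ and in $\ln(s_{k,t_r}/s_{K,t_r})$. The \emph{identified set} consists of the admissible $\theta$ at which the vector $f$ of these moments vanishes. We call a zero of $f$ \emph{regular} if $\partial f/\partial\theta'$ is nonsingular there. By \eqref{eq:rec}, $f$ is smooth jointly in the data and $\theta\in\mathbb{R}^R$.

\subsection{Designing data}

All our examples come from one construction. If two choices are equally likely, then
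\begin{equation}
\label{eq:g}
H\big((\tfrac12,\tfrac12),(2z,0)\big)=z+g(z),\quad g(z)\equiv\ln\cosh(\lambda z)+(1-\lambda)z\tanh(\lambda z).
\end{equation}
The even function $g$ is the imagined option value. It vanishes identically if $\lambda=0$ and strictly increases on $[0,\infty)$ if $\lambda>0$. The inequalities $u-u^3/3\leq\tanh u\leq u$ for $u\geq 0$ and their integrals give
\begin{equation}
\label{eq:gbound}
\kappa z^2(1-z^2/3)\leq g(z)\leq\kappa z^2,\quad\text{with }\kappa=\lambda(2-\lambda)/2.
\end{equation}
Two states in which the choice has opposite effects allow us to separate the terms $z$ and $g(z)$ in \eqref{eq:g}. Below, $g$ acts on vectors by component, and $\bA_i$ is row $i$ of $\bA$.

\begin{lemma}[{\bf Design}]
\label{lem:design}
Let $\bA$, $\bB$, and $\bC$ be $p\times p$ matrices, let $\bB$ and $\bC$ have $\ell$ nonzero rows in total, and set $J=1+p+2\ell+R$. Take $\bm\mu_1,\ldots,\bm\mu_T\in(-\ln 2,\infty)^p$ and, for each restriction $r$, a $1\times p$ vector $\bq_r$, a number $c_r$, and a period $t_r<T$. Suppose that each $\bq_r$ and each row of $\bA$, $\bB$, and $\bC$ has absolute values that sum to less than $1/(4J)$. Then there are data with two choices, $J$ states, and positive transition probabilities, and exclusion restrictions in the periods $t_r$, such that, for all $(\beta,\delta,\lambda)$,
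\begin{equation}
\label{eq:design}
f_r=\gamma\,\bq_r\by_{t_r+1}-c_r,\qquad
\by_t=\bm\mu_t+\delta\bA\by_{t+1}+\eta\bB\by_{t+1}+g(\eta\bC\by_{t+1}),
\end{equation}
with $\by_{T+1}=\mathbf{0}$. The data are continuous in the $\bm\mu_t$ and $c_r$, and all choice probabilities equal $1/2$ if these are zero. Each $c_r$ enters the data only as the log odds in one state and period.
\end{lemma}
\begin{proof}
Take a base state $o$, states $x_1,\ldots,x_p$, a pair $x_i^{B\pm}$ for each $\bB_i\neq\mathbf{0}$, a pair $x_i^{C\pm}$ for each $\bC_i\neq\mathbf{0}$, and a state $\bar x_r$ for each restriction. Define the $p\times J$ matrix $\bL$ by
\begin{align*}
\bL_i\bv={}&\left[v(x_i)-v(o)\right]+\tfrac12\left[v(x_i^{B+})-v(x_i^{B-})\right]\\
&+\tfrac12\left[v(x_i^{C+})+v(x_i^{C-})-2v(o)\right],
\end{align*}
omitting brackets that involve absent states. Its rows sum to zero and its entries lie in $[-2,2]$. Let $\bU$ be the uniform distribution on the states. Set
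\begin{align*}
&\bQ_1(x_i)=\bQ_2(x_i)=\bU+\bA_i\bL, &&\bQ_1(x_i^{B\pm})=\bU\pm2\bB_i\bL,\\
&\bQ_1(\bar x_r)=\bU+\bq_r\bL, &&\bQ_1(x_i^{C\pm})=\bU\pm2\bC_i\bL,
\end{align*}
and let all other transition distributions equal $\bU$. By the bound on the rows, these are positive probability vectors. Set $s_{2,t}(x_i)=e^{-\mu_{i,t}}/2$, let the log odds of choice 1 in state $\bar x_r$ and period $t_r$ be $c_r$, and let both choices be equally likely in all other cases. Impose $u_{1,t_r}(\bar x_r)=u_{1,t_r}(o)$.

Write $\by_t=\bL\bv_t$. Then \eqref{eq:rec} and \eqref{eq:g} give $v_t(o)=\ln2+\delta\bU\bv_{t+1}$ and
\begin{align*}
v_t(x_i)-v_t(o)&=\mu_{i,t}+\delta\bA_i\by_{t+1},\\
v_t(x_i^{B\pm})-v_t(o)&=\pm\eta\bB_i\by_{t+1}+g(\eta\bB_i\by_{t+1}),\\
v_t(x_i^{C\pm})-v_t(o)&=\pm\eta\bC_i\by_{t+1}+g(\eta\bC_i\by_{t+1}).
\end{align*}
Applying $\bL$ yields the recursion in \eqref{eq:design}. Finally, $\Delta^2_r\bQ=\bq_r\bL$.
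\end{proof}

We write $\be_i$ for the $i$th unit row vector and fix $\alpha=1/400$, so that $4\alpha<1/(4J)$ if $J\leq 19$. When we apply Lemma \ref{lem:design}, all entries that we do not specify are zero.

\subsection{Sophisticated agents}

Let $\lambda=0$ be known. Label the restrictions $a$ and $b$, with $t_b\leq t_a\leq T-1$ and $t_b\leq T-2$, and write
\[
n_r=T-t_r\quad\text{and}\quad M=n_a(n_b-1).
\]
Now $H(s,z)=\sum_ks_kz_k$, so \eqref{eq:rec} implies $f_r=\gamma G_r(\gamma,\eta)-c_r$ for a polynomial $G_r$ of degree at most $n_r-1$. We say that the data satisfy \emph{ADI's condition} if $f_a$ and $f_b$, as polynomials in $(\beta,\delta)$, are nonzero and have no common factor.

Lemma \ref{lem:design} delivers a useful class of such moments. Give each restriction $r$ its own two components $i$ and $j$ of $\by_t$, with $A_{ii}=-B_{ii}=B_{jj}=\alpha$ and $\bq_r=\alpha(\be_i+\be_j)$. This takes 15 states and gives
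\[
y_{i,t_r+1}=\sum_{l=0}^{n_r-1}\mu_{i,t_r+1+l}(\alpha\gamma)^l\quad\text{and}\quad
y_{j,t_r+1}=\sum_{l=0}^{n_r-1}\mu_{j,t_r+1+l}(\alpha\eta)^l.
\]
So, for any real polynomials $P_r$ and $W_r$ of degrees at most $n_r$ and $n_r-1$, and small $\tau>0$, we can choose the $\bm\mu_t$ and $c_r$ to obtain
\begin{equation}
\label{eq:separable}
f_r=\tau\left[P_r(\gamma)+\gamma W_r(\eta)\right],\qquad r=a,b.
\end{equation}

\begin{theorem}[{\bf Exact bound under sophistication}]
\label{th:soph}
Let $\lambda=0$, $t_b\leq t_a\leq T-1$, and $t_b\leq T-2$. Under ADI's condition, the identified set has at most $M=(T-t_a)(T-t_b-1)$ elements. For all such $T$, $t_a$, and $t_b$, some data with two choices and 15 states satisfy ADI's condition and give exactly $M$ elements, all regular.
\end{theorem}
\begin{proof}
We use B\'ezout's theorem \citep[Chapter 5]{fulton69}: Two bivariate polynomials without a common factor have at most as many common complex zeros, counted with multiplicity, as the product of their degrees. The multiplicity of a zero is the dimension of the local ring at that point modulo the two polynomials.

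Suppose that $f$ has a zero. We have $(c_a,c_b)\neq(0,0)$, for otherwise $\delta$ is a common factor. So $\gamma\neq 0$ at each zero, and we may count zeros in the coordinates $(\gamma,\eta)$. A common factor in these coordinates would give one in $(\beta,\delta)$, so there is none. Let $G=c_bG_a-c_aG_b$ and note that
\[
c_bf_a-c_af_b=\gamma G.
\]
If $c_a\neq 0$, a common factor of $f_a$ and $G$ would divide $f_b$, so they have none. Moreover, $(f_a,G)$ and $(f_a,f_b)$ generate the same ideal in the local ring at any point with $\gamma\neq 0$. Hence there are at most $n_a(n_b-1)$ zeros. If $c_a=0$, the same argument applies to $f_b$ and $G=c_bG_a$ and gives at most $n_b(n_a-1)\leq M$ zeros. Both counts include multiplicities.

For attainment, take distinct $\gamma_1,\ldots,\gamma_{n_a}$ and distinct $\eta_1,\ldots,\eta_{n_b-1}$ in $(0,1/2)$. Use \eqref{eq:separable} with $P_a=P_b=\prod_i(\gamma-\gamma_i)$, $W_a=0$, and $W_b=\prod_j(\eta-\eta_j)$. The complex zeros are the $M$ points $(\gamma_i,\eta_j)$. Each is regular and corresponds to one $(\beta,\delta)$, which lies in $(0,1)^2$. As there are only finitely many complex zeros, there is no common factor.
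\end{proof}

\subsection{Naive agents with three periods}

With $T=3$, Theorem \ref{th:soph} allows two elements if both restrictions concern period 1. It allows one if they concern periods 2 and 1, as in ADI's Example 1. Under naivete, neither timing limits the size of the identified set.

\begin{theorem}[{\bf Three periods}]
\label{th:three}
Let $T=3$ and let $\lambda\in(0,1]$ be known. Let $Z\subset(0,1)^2$ consist of $n\geq 1$ pairs $(\beta,\delta)$ with distinct values of $(1-\beta)\delta$. There are data with two choices and $3n+4$ states, and two exclusion restrictions in period 1, for which the identified set equals $Z$ and all its elements are regular. If $\beta\delta$ is constant on $Z$, the restrictions can instead be placed in periods 2 and 1.
\end{theorem}
\begin{proof}
Let $(\gamma_i,\eta_i)$, $i=1,\ldots,n$, be the coordinates of the points in $Z$. Near zero, $\ln\cosh z=\sum_{j\geq1}\nu_jz^{2j}$. Each $\nu_j$ is a nonzero multiple of the Bernoulli number with index $2j$ and is therefore nonzero. So $g(z)=\sum_{j\geq 1}g_jz^{2j}$ with
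\[
g_j=\nu_j\lambda^{2j-1}\left[\lambda+2j(1-\lambda)\right]\neq 0.
\]
For $h>0$, let $V_h$ be the span of $1,g(h\eta),g(2h\eta),\ldots,g(nh\eta)$, as functions of $\eta\in[0,1]$. As $h\to0$,
\[
g(lh\eta)=\sum_{j=1}^nl^{2j}g_jh^{2j}\eta^{2j}+O(h^{2n+2}),\qquad l=1,\ldots,n,
\]
in $C^1[0,1]$. The Vandermonde-type matrix $(l^{2j})$ is invertible. Hence $V_h$ contains functions $\phi_0,\ldots,\phi_n$ that converge in $C^1[0,1]$ to $1,\eta^2,\ldots,\eta^{2n}$.

The $\eta_i^2$ are distinct. So, for small $h$, any values at $\eta_1,\ldots,\eta_n$ are interpolated by a unique combination of $\phi_0,\ldots,\phi_{n-1}$. Let $\varphi$ interpolate the values $1/\gamma_i$, and let $\psi$ be $\phi_n$ minus its interpolant. Then $\psi(\eta_i)=0$, and $\psi$ converges in $C^1[0,1]$ to $\prod_i(\eta^2-\eta_i^2)$. For small $h$, the $\eta_i$ are therefore simple zeros of $\psi$ and its only zeros in $[0,1]$.

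Apply Lemma \ref{lem:design} with components $0,\ldots,n$; $\mu_{0,3}=\mu_{0,2}=\sqrt h$; and $C_{l0}=l\sqrt h$ for $l\geq 1$. For small $h$, this is allowed, takes $3n+4$ states, and gives $\by_2=(\sqrt h,g(h\eta),\ldots,g(nh\eta))'$. With $t_a=t_b=1$ and small $\tau>0$, we can thus choose the $\bq_r$ and $c_r$ so that
\[
f_a=\tau\left[\gamma\varphi(\eta)-1\right]\quad\text{and}\quad f_b=\tau\gamma\psi(\eta).
\]
The first equation forces $\gamma\neq0$, the second then forces $\eta=\eta_i$ for some $i$, and the first gives $\gamma=\gamma_i$. The Jacobian determinant in $(\gamma,\eta)$ equals $\tau^2\psi'(\eta_i)\neq0$. If all $\gamma_i$ are equal, we can instead take $t_a=2$, $\bq_a=\tau\be_0$, and $f_a=\tau\sqrt h(\gamma-\gamma_1)$.
\end{proof}

\subsection{Naive agents with a fixed number of states}

Theorem \ref{th:three} spends three states on each additional solution. We now hold the number of states fixed and let the horizon grow. By \eqref{eq:gbound}, $g$ nearly squares small arguments, up to a factor that depends on $\theta$. This factor cancels from ratios of value contrasts. We can therefore make such ratios follow, approximately, the map $F(\rho)=(2\rho-1)^2$, which covers $[0,1]$ twice.

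\begin{theorem}[{\bf Exponentially large identified sets}]
\label{th:main}
Let $K=2$ and $T\geq8$.
\begin{enumerate}
\item[(a)] Let $\lambda\in(0,1]$ be known and $J=15$. There are two exclusion restrictions in period 1 and a nonempty open set of data on which the identified set is finite and has at least $4^{T-4}$ elements, all regular. On the same set of data, the identified set of the sophisticated model is a single regular point.
\item[(b)] Let $\lambda$ be unknown and $J=19$. There are three exclusion restrictions in period 1 and a nonempty open set of data on which the identified set is finite and has at least $8^{T-8}$ elements, all regular.
\end{enumerate}
In both cases, all choice probabilities lie in $(0.49,0.51)$. Moreover, for each compact $\Theta_0\subset(0,1)^R$, there is a constant $C_0$, depending only on $\Theta_0$, such that these large identified sets come within $C_02^{-T}$ of every point in $\Theta_0$.
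\end{theorem}
\begin{proof}
Let $R=2$ in case (a) and $R=3$ in case (b). Let $\xi(\theta)$ collect the first $R$ of
\[
\xi_1=\delta,\qquad\xi_2=\eta,\qquad\xi_3=\lambda(2-\lambda)\eta^2.
\]
This is a diffeomorphism from $(0,1)^R$ onto the set $\Xi$ defined by $0<\xi_2<\xi_1<1$ and, if $R=3$, $0<\xi_3<\xi_2^2$.

\emph{Step 1: The data.} Apply Lemma \ref{lem:design} with components $*,0,1,\ldots,R$. For small $\tau>0$ and $\omega=\alpha^2\tau^2/2$, set
\begin{align*}
&\mu_{*,T}=\tau,\qquad\mu_{0,T-1}=\omega,\qquad A_{1*}=B_{2*}=\omega/\tau,\\
&\bC_0=\alpha\be_0,\qquad\bC_i=\alpha(2\be_i-\be_0)\text{ for }i=1,2,
\end{align*}
and, if $R=3$, $\bC_3=\alpha(2\be_3-\be_0+\be_*)$. For $i=1,\ldots,R$, set $t_i=1$, $\bq_i=\alpha(2\be_i-\be_0)$, and, for now, $c_i=0$. Here $p=\ell=R+2$, so $J=4R+7$.

From \eqref{eq:design}, $y_{*,t}=0$ for $t<T$, and
\[
y_{0,T-1}=\omega,\qquad y_{1,T-1}=\omega\delta,\qquad y_{2,T-1}=\omega\eta,\qquad y_{3,T-1}=g(\alpha\eta\tau),
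\]
the last only if $R=3$. For $t\leq T-2$ and $i=1,\ldots,R$,
\begin{equation}
\label{eq:fold}
y_{0,t}=g(\alpha\eta\,y_{0,t+1})\quad\text{and}\quad y_{i,t}=g\big(\alpha\eta\,[2y_{i,t+1}-y_{0,t+1}]\big).
\end{equation}

\emph{Step 2: The moments.} Let $\theta\in(0,1)^R$. Then $\lambda>0$ and $\eta>0$, so $0<y_{0,t}\leq\omega$ for all $t<T$. Define $\rho_{i,t}=y_{i,t}/y_{0,t}$. By \eqref{eq:gbound}, $\rho_{i,T-1}\to\xi_i$ as $\tau\to0$, uniformly in $\theta$. By \eqref{eq:fold},
\[
\rho_{i,t}=\frac{g\big(\zeta\,[2\rho_{i,t+1}-1]\big)}{g(\zeta)},\quad\text{with }\zeta=\alpha\eta\,y_{0,t+1}\in(0,\omega].
\]
Again by \eqref{eq:gbound}, $g(\zeta w)/g(\zeta)\to w^2$ as $\zeta\to0$, uniformly in $\lambda\in(0,1]$ and bounded $w$. Let $n=T-3$ and let $F^n$ be the $n$th iterate of $F$. Induction over the $n$ steps from period $T-1$ to period 2 shows that
\begin{equation}
\label{eq:limit}
\frac{f_i(\theta)}{\alpha\gamma\,y_{0,2}}=2\rho_{i,2}-1\longrightarrow 2F^n(\xi_i)-1\quad\text{as }\tau\to0,
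\end{equation}
uniformly on $(0,1)^R$. The denominator on the left is positive.

\emph{Step 3: Counting zeros.} We have $F^n(\cos^2\phi)=\cos^2(2^n\phi)$. Splitting $\phi\in[0,\pi/2]$ into $2^n$ equal parts thus divides $[0,1]$ into $2^n$ intervals that $F^n$ maps monotonically onto $[0,1]$. Each has length at most $\pi2^{-n-1}<2^{4-T}$. Let $I_j$ be the part of the $j$th interval from the left on which $1/4\leq F^n\leq3/4$. The $I_j$ are disjoint compact intervals in $(0,1)$. Call a product $I_{j_1}\times\cdots\times I_{j_R}$ a \emph{cell} if it lies in $\Xi$.

On the two faces of a cell on which $\xi_i$ is extreme, the limit in \eqref{eq:limit} equals $1/2$ and $-1/2$, in some order. Fix $\tau$ so small that, for each cell and each $i$, $f_i\circ\xi^{-1}$ is strictly positive on one of these faces and strictly negative on the other, and that all choice probabilities lie in $(0.49,0.51)$. These are finitely many strict inequalities on compact sets, so they hold on an open neighborhood $\mathcal{N}$ of the data. By the Poincar\'e--Miranda theorem \citep{kulpa97}, a continuous map from a box in $\mathbb{R}^R$ to $\mathbb{R}^R$ with this sign pattern has a zero in the box. So, for all data in $\mathcal{N}$, each cell contains the $\xi$-coordinates of an element of the identified set.

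If $R=2$, each pair $j_2<j_1$ gives a cell, so there are at least $2^n(2^n-1)/2\geq4^{T-4}$ cells. For either $R$, each closed cube in $\Xi$ with axis-parallel sides of length $2^{5-T}$ has a cell in its interior. If $R=3$, the set $[\frac34,\frac78]\times[\frac12,\frac58]\times[\frac1{16},\frac3{16}]\subset\Xi$ splits into $8^{T-8}$ such cubes. Next, $\xi^{-1}$ is Lipschitz on a compact neighborhood of $\xi(\Theta_0)$ in $\Xi$. For all but finitely many $T$, this neighborhood contains the cube with side $2^{5-T}$ centered at any point of $\xi(\Theta_0)$. This gives the claim about $\Theta_0$, after enlarging $C_0$ to cover the remaining $T$.

\emph{Step 4: Regularity and openness.} Write $f=\Phi-c$, with $c=(c_1,\ldots,c_R)$. The smooth map $\Phi:\mathbb{R}^R\to\mathbb{R}^R$ does not depend on $c$. By Sard's theorem, almost every $c$ is a regular value of $\Phi$. In case (b), choose such a $c$ so small that the data remain in $\mathcal{N}$.

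In case (a), first change $\mu_{*,3}$ from zero to a small $\tau'>0$. If the agent is taken to be sophisticated, then $g=0$ and \eqref{eq:design} gives the moments
\[
b\,\big(\beta\delta^2,\ \beta(1-\beta)\delta^2\big)-c,\quad\text{with }b=2\alpha\tau'\omega/\tau.
\]
The first term vanishes if $\beta\delta=0$. For $\beta,\delta>0$, it is injective, with Jacobian determinant $2b^2\beta^2\delta^3\neq0$. It therefore maps $(0,1)^2$ onto an open set $\mathcal{O}$, and for $c\in\mathcal{O}$ the sophisticated moments have exactly one zero in $[0,1]^2$, which is interior and regular. As $\mathcal{O}\subset[0,b]^2$, we can fix $\tau'$ so small that the data lie in $\mathcal{N}$ for all $c\in\mathcal{O}$. Now choose $c\in\mathcal{O}$ to be a regular value of the resulting map $\Phi$ for the given $\lambda>0$.

In both cases, we have found data in $\mathcal{N}$ for which all zeros of $f$ in $[0,1]^R$ are regular. By compactness, this property persists for nearby data and implies that there are finitely many zeros. By compactness and the implicit function theorem, having exactly one zero in $[0,1]^2$, interior and regular, persists as well.
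\end{proof}

Choice probabilities are continuous in the primitives. So these data are generated by a nonempty open subset of the primitives that satisfy the exclusion restrictions, and cannot be dismissed as nongeneric.

Naivete does leave a bound in terms of $J$, $K$, and $T$ together. It follows from a theorem of \citet[Chapter 1]{khovanskii91}: A system of $m$ equations in $m$ real unknowns, each polynomial of degree at most $D$ in the unknowns and in $q$ exponentials of linear forms in them, has at most $2^{q(q-1)/2}D^m(mD+1)^q$ solutions with a nonsingular Jacobian.

\begin{theorem}[{\bf Upper bound}]
\label{th:upper}
For any data, with $\lambda$ known or unknown and $R$ exclusion restrictions, the identified set has at most $2^{O((JKT)^2)}$ regular elements.
\end{theorem}
\begin{proof}
For each $(x,t)$, add the unknowns $v_t(x)$, $\sigma$, and $\chi_1,\ldots,\chi_K$. Suppressing $(x,t)$, replace \eqref{eq:rec} by
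\begin{align*}
&\chi_k=\lambda z_k-\sigma\text{ for all }k,\qquad\sum_ks_ke^{\chi_k}=1,\\
&v=-\ln s_K+\delta\,\bQ_K\bv_{t+1}+\sigma+(1-\lambda)\sum_ks_kz_ke^{\chi_k},
\end{align*}
where $z_k$ abbreviates $(1-\beta)\delta[\bQ_k-\bQ_K]\bv_{t+1}$. Given $\theta$, these equations determine the added unknowns. Their Jacobian in those unknowns is block triangular in time. Each diagonal block is nonsingular, because eliminating the $\chi_k$ leaves the second equation with derivative $-1$ in $\sigma$, and the third is explicit in $v$. So each regular zero of $f$ gives a nonsingular solution of these equations and \eqref{eq:moment}. Apply Khovanskii's bound with $q=JKT$, $m=R+JT(K+2)\leq 2q+3$, and $D=5$.
\end{proof}

\section{Extension to stationary models}
\label{sec:stat}

Now let the horizon be infinite, $\delta<1$, and utility time invariant, as in \citet{fw15}. The identified set consists of the $\theta$ for which some utilities and some $\bv$ satisfy the exclusion restrictions and \eqref{eq:perceived}--\eqref{eq:ccp} without time subscripts. By the algebra in Lemma \ref{lem:conc}, this holds if and only if some $\bv$ solves the stationary versions of \eqref{eq:rec} and \eqref{eq:moment}. Adding a cyclical calendar to the state carries our examples over.

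\begin{theorem}[{\bf Stationary models}]
\label{th:stat}
Let $T\geq8$ be an integer. For each known $\lambda\in(0,1]$, there are stationary data with two choices and $J=15T$ states, and two exclusion restrictions, for which the identified set is finite and has at least $4^{J/15-4}$ elements. For unknown $\lambda$, the same holds with $J=19T$ states, three restrictions, and at least $8^{J/19-8}$ elements.
\end{theorem}
\begin{proof}
Take data from Theorem \ref{th:main} and use the states $(x,t)\in\mathcal{X}\times\{1,\ldots,T\}$. From $(x,t)$ with $t<T$, choice $k$ leads to $(x',t+1)$, with $x'$ drawn from $\bQ_k(x)$. From $(x,T)$, both choices lead to the uniform distribution on $\mathcal{X}\times\{1\}$. Let the choice probabilities in $(x,t)$ be $s_{k,t}(x)$, and impose the restrictions between the states $(x_{r,1},1)$ and $(x_{r,2},1)$.

Consider a solution $\bv$ of the stationary version of \eqref{eq:rec}, and let $\bar v$ be the mean of $v(\cdot,1)$. Adding a constant to all continuation values leaves $z$ unchanged and adds $\delta$ times that constant to the right hand side of \eqref{eq:rec}. Backward induction thus gives
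\[
v(x,t)=v_t(x)+\delta^{T+1-t}\bar v,
\]
with $v_t$ the finite horizon values. Conversely, this expression is a solution exactly if $(1-\delta^T)\bar v$ equals the mean of $v_1$. So there is a unique solution, and it gives the same moments as the finite horizon model. The identified set is therefore the part of the one in Theorem \ref{th:main} with $\delta<1$, which includes all the elements counted there.
\end{proof}

\section{Inference}
\label{sec:inference}

We return to a finite horizon with known $\lambda$, and ask how precisely $\beta$ can be estimated when it is point identified. Suppose that we observe $N$ independent paths of states and choices, with uniformly distributed initial states. Given $T$, $J$, $K$, $\lambda$, and two exclusion restrictions, call a confidence set for $(\beta,\delta)$ \emph{valid} if it has coverage at least $0.95$ under all primitives that satisfy the restrictions. We say that data \emph{single out} $\theta^0$ if their transition probabilities are positive and $\theta^0$ is the only zero of $f$ in $[0,1]^2$.

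A singular Jacobian is known to slow down estimation \citep{sargan83,rcbr00}. The next result determines how severe this can be in ADI's model and shows that naivete can make it exponentially worse.

\begin{theorem}[{\bf Worst-case precision}]
\label{th:rate}
Let $\theta^0\in(0,1)^2$. In (a) and (b), let $\lambda=0$ and let $t_a$, $t_b$, and $M$ be as in Theorem \ref{th:soph}.
\begin{enumerate}
\item[(a)] There is a valid confidence set whose diameter is $O_p(N^{-1/(2M)})$ under any data that satisfy ADI's condition and single out $\theta^0$. It does not depend on $\theta^0$.
\item[(b)] There are such data, with two choices and 15 states, and a constant $b_0>0$ with the following property. For every $N$ and every valid confidence set, the projection of that set on $\beta$ has diameter at least $b_0N^{-1/(2M)}$ with probability at least $0.8$.
\item[(c)] Let $\lambda\in(0,1]$, $T\geq4$, $t_a=T-2$, and $t_b=1$. There are data with two choices and nine states that single out $\theta^0$ and have the property in (b), with $b_0N^{-1/2^{T-2}}$ in place of $b_0N^{-1/(2M)}$.
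\end{enumerate}
\end{theorem}
\begin{proof}
Let $(\gamma_0,\eta_0)$ be the coordinates of $\theta^0$.

\emph{Part (a).} Let $\Pi$ be the vector of path probabilities and $\hat\Pi$ its empirical counterpart, so that $\mathbb{E}\|\hat\Pi-\Pi\|^2\leq1/N$. Collect the discount factors of all primitives that satisfy the restrictions and imply path probabilities within $\sqrt{20/N}$ of $\hat\Pi$. By Markov's inequality, this confidence set is valid.

Now fix data as in (a) and let $f$ be their moments. All paths have positive probability, so the data are smooth functions of the path probabilities nearby. Hence the supremum of $\|f\|$ over the confidence set is $O_p(N^{-1/2})$. By the proof of Theorem \ref{th:soph}, the local ring at $(\gamma_0,\eta_0)$ modulo $(f_a,f_b)$ has dimension at most $M$. The powers of its maximal ideal strictly decrease until they vanish, so the $M$th power is zero. Thus $(\gamma-\gamma_0)^M$ and $(\eta-\eta_0)^M$ are combinations of $f_a$ and $f_b$ with coefficients that are bounded near $(\gamma_0,\eta_0)$. It follows that $\|\theta-\theta^0\|^M\leq C_1\|f(\theta)\|$ near $\theta^0$, for some $C_1$. As $f$ has no other zero in $[0,1]^2$, this holds on all of $[0,1]^2$ for a larger $C_1$, which proves (a).

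\emph{A common step for (b) and (c).} We use Le Cam's two-point method \citep[see][Chapter 2]{tsybakov09}. Suppose that data from Lemma \ref{lem:design} admit a smooth curve $\theta^h=(\beta^h,\delta^h)$ through $\theta^0$ with
\begin{equation}
\label{eq:curve}
\left.\frac{d\beta^h}{dh}\right|_{h=0}\neq0\quad\text{and}\quad f(\theta^h)=O(h^m)\text{ as }h\to0.
\end{equation}
Replacing each $c_r$ by $c_r+f_r(\theta^h)$ gives data whose moments vanish at $\theta^h$. By Lemma \ref{lem:conc}, they are generated by primitives that satisfy the restrictions and have discount factors $\theta^h$. Only two log odds have changed, each by $O(h^m)$, so the Kullback--Leibler divergence between the two distributions of the sample is $O(Nh^{2m})$. Take $h=b_1N^{-1/(2m)}$ with $b_1>0$ small. By Pinsker's inequality, the total variation distance is then at most $0.1$. Under the original data, a valid confidence set thus contains $\theta^0$ with probability at least $0.95$ and $\theta^h$ with probability at least $0.85$. It contains both with probability at least $0.8$, and $|\beta^h-\beta^0|\geq b_0N^{-1/(2m)}$ for some $b_0>0$. It remains to construct data that satisfy \eqref{eq:curve} with $m=M$ in (b) and $m=2^{T-3}$ in (c).

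\emph{Part (b).} We adapt an example of Masser and Philippon \citep[see][]{brownawell87} to the form \eqref{eq:separable}. Take
\[
P_a=P_b=(\gamma-\gamma_0)^{n_a}\quad\text{and}\quad W_b=W_a+(\eta-\eta_0)^{n_b-1},
\]
with $W_a=-(\eta-\eta_0)$ if $n_a\geq2$ and $W_a=0$ if $n_a=1$. Then $f_a\neq0$ if $\gamma=0$, and $f_b-f_a=\tau\gamma(\eta-\eta_0)^{n_b-1}$. So $\theta^0$ is the only complex zero, and ADI's condition holds. If $n_a\geq2$, use the curve $\gamma=\gamma_0+h$, $\eta=\eta_0+h^{n_a}/\gamma$. If $n_a=1$, use $\gamma=\gamma_0$, $\eta=\eta_0+h$. Along either curve, $f_a=0$, $f_b=O(h^M)$, and $\beta=\gamma/(\gamma+\eta)$ has a nonzero derivative at $h=0$.

\emph{Part (c).} Apply Lemma \ref{lem:design} with two components and
\begin{align*}
&C_{11}=B_{21}=\alpha,\qquad\mu_{1,T}=1,\qquad\mu_{1,T-1}=-g(\alpha\eta_0),\\
&\bq_a=\alpha\be_2,\qquad c_a=\alpha^2\gamma_0\eta_0,\qquad\bq_b=\alpha\be_1,\qquad c_b=0.
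\end{align*}
This takes nine states and gives $f_a=\alpha^2(\gamma\eta-\gamma_0\eta_0)$ and $f_b=\alpha\gamma\,y_{1,2}$, where
\[
y_{1,T-1}=g(\alpha\eta)-g(\alpha\eta_0)\quad\text{and}\quad y_{1,t}=g(\alpha\eta\,y_{1,t+1})\text{ for }t\leq T-2.
\]
On $[0,1]^2$, $f_a=0$ forces $\gamma,\eta>0$. Then $f_b=0$ if and only if $y_{1,T-1}=0$, that is, $\eta=\eta_0$. So the data single out $\theta^0$. Along the curve $\eta=\eta_0+h$, $\gamma=\gamma_0\eta_0/\eta$, we have $f_a=0$ and $y_{1,T-1}=O(h)$. By \eqref{eq:gbound}, $|y_{1,t}|\leq y_{1,t+1}^2$ for $t\leq T-2$, so $f_b=O(h^{2^{T-3}})$. Finally, $\beta=\gamma_0\eta_0/(\gamma_0\eta_0+\eta^2)$ has a nonzero derivative.
\end{proof}

With $t_a=T-1$, $t_b=1$, and $T\geq4$, part (b) gives an asymptotic counterpart to ADI's finding that $\beta\delta$ is easier to estimate than $\beta$. In that example, the first moment expresses $\beta\delta$ as a smooth function of the data, which can be estimated at the rate $N^{-1/2}$. Valid confidence intervals for $\beta$ shrink no faster than $N^{-1/(2T-4)}$.

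\section{Concluding remarks}

ADI's finite horizon bound can be lowered by $T-t_a$ and no further. Neither it nor their stationary bound has a polynomial counterpart for naive agents. Sophistication is thus a substantive identifying assumption. Without it, a researcher who verifies that the identified set is finite and that the rank condition holds at her estimate may still have excluded no sizable region of the interior of the parameter space.

Like the bounds that they complement, our results concern the worst case. The moments in Theorem \ref{th:main} are very small, and we do not claim that the open sets of data are large or typical of applications. We have also used the minimal number of exclusion restrictions, and further restrictions may well restore point identification. Finally, with two choices, 15 states, and known positive naivete, Theorems \ref{th:main} and \ref{th:upper} place the largest number of regular solutions between $4^{T-4}$ and $2^{O(T^2)}$. We have not closed this gap.

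\end{document}
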